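# Horizon-Uniform Stability of Generalized Nash Equilibria Implies Periodic Turnpikes and Stable Game-Theoretic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear constrained dynamic games whose equilibria are bounded and are stable under perturbations, with constants independent of the horizon. Such stability is what gives Newton's method horizon-independent input-to-state stability (ISS). We prove that it also determines the long-run behavior of the game, without any potential, monotonicity, dissipativity, uniqueness or given steady state. First, the equilibria of all horizons are enumerated by the paths of one finite graph. Second, repeating any cycle of this graph produces a periodic exponential turnpike. Third, model predictive control (MPC) with a cyclic horizon and one Josephy-Newton iteration per sample is ISS about this turnpike, up to an offset exponentially small in the horizon. This holds on the whole operating set and needs no terminal ingredients. For input-constrained games with contractive dynamics, the hypothesis follows from strict semicopositivity of the game Hessian with a uniform margin. Examples show that every graph and every period occur, and that a fixed horizon can fail whatever its length.

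## I. Introduction

In constrained game-theoretic MPC (CG-MPC), $N$ agents act on a plant with state $x\in\mathbb R^n$. At each sample, agent $i$ solves

$$
\begin{aligned}
\min_{a_i}\quad & J_i=\Psi_i(\xi_T)+\sum_{\tau=0}^{T-1}l_i(\xi_\tau,a_\tau)\\
\text{s.t.}\quad & \xi_0=x,\qquad \xi_{\tau+1}=f(\xi_\tau,a_\tau),\\
& a_{i,\tau}\in\mathcal U_i,\qquad g_i(\xi_\tau,a_\tau)\le0,
\end{aligned}\tag{1}
$$

where $a_\tau=(a_{1,\tau},\dots,a_{N,\tau})$ and $T$ is the horizon. The first input of an equilibrium is then applied. Problem (1) is a generalized Nash equilibrium (GNE) problem, and a Nash equilibrium (NE) problem when the $g_i$ are absent.

Liu and Kolmanovsky [1] proved that Newton-type methods for such problems are locally ISS under weak regularity conditions, including strict semicopositivity of the game Hessian. They proposed spreading the iterations over time, and remarked that closed-loop stability can then be obtained as in single-agent MPC [2]. That argument requires the exact receding-horizon law to be stabilizing. For games this is a real difficulty, since no common value function is available. Even a game with a unique, regular equilibrium at every horizon can have a chaotic closed loop (Section IV-B).

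Existing closed-loop guarantees rely on additional structure. Potential games are treated in [3], [4]. For linear plants and strongly monotone games, stability is certified by matrix inequalities [5] or enforced by a filter [6]. Linear-quadratic games are handled through terminal costs [7] or spectral conditions [8]. For nonlinear games, turnpike and practical convergence properties have been studied through dissipativity with respect to a given steady-state GNE [9], [10]. For a single agent, uniform second-order conditions give exponential decay of sensitivity [11] and allow one Newton step per shifted horizon [12].

We show in this paper that the regularity used for the solver is enough, once its constants are independent of $T$. It forces a finite description of all equilibria (Theorem 1), periodic turnpikes (Theorem 2), and a stable closed loop with one iteration per sample (Theorem 4). The turnpike is a conclusion here, and it need not be a steady state. In particular, the semicopositivity condition of [1], with a uniform margin, is a closed-loop stability criterion for non-monotone games with contractive dynamics (Theorem 3).

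Several ideas are adapted from elsewhere. Coding orbits by approximate orbits in a finite net is due to Bowen [13]. Links between uniform sensitivity bounds and hyperbolicity are known for twist maps [14] and diffeomorphisms [15]. Orbits that are stable under persistent errors were classified by Akin [16]. Those results concern a given dynamical system, whereas the equilibrium conditions of (1) are a nonsmooth, implicit boundary value problem. Lengthening a plan in its middle, and multi-step MPC for periodic operation, come from economic MPC [17], [18].

*Notation.* The Euclidean norm is $|\cdot|$. For a vector made of blocks, $\|\cdot\|$ is the largest Euclidean norm of a block. The projection onto a closed convex set $\mathcal Y$ is $\Pi_{\mathcal Y}$. For $T\ge1$, the *tail* of $(z_0,\dots,z_T)$ is $(z_1,\dots,z_T)$.

## II. Horizon-Uniform Stability and Newton Methods

We make the following assumption throughout.

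A1. (Smoothness): The functions $f,l_i,g_i,\Psi_i$ have locally Lipschitz second derivatives, and each $\mathcal U_i$ is a nonempty polyhedron.

Let $\mathcal H_i=l_i+\lambda_i^\top f+\mu_i^\top g_i$. A *stage* is a vector $z_\tau=(\xi_\tau,\lambda_\tau,y_\tau)\in\mathbb R^\nu$. Here $\lambda_\tau$ collects the agents' costates and $y_\tau=(a_\tau,\mu_\tau)$ collects the inputs and multipliers. We write $f(z_\tau)$ for $f(\xi_\tau,a_\tau)$. Let $\mathcal Y$ be the product of $\mathcal U=\prod_i\mathcal U_i$ and the nonnegative orthant of the multipliers. For consecutive stages $z,z'$, define

$$
\phi(z,z')=\begin{pmatrix}\xi'-f(\xi,a)\\ (\lambda_i-\nabla_\xi\mathcal H_i)_{i}\\ y-\Pi_{\mathcal Y}(y-\Gamma)\end{pmatrix},\qquad
\psi(z)=\begin{pmatrix}(\lambda_i-\nabla\Psi_i(\xi))_i\\ y\end{pmatrix},\tag{2}
$$

where $\Gamma=((\nabla_{a_i}\mathcal H_i)_i,(-g_i)_i)$ and $\mathcal H_i$ is evaluated at $(\xi,a,\lambda_i',\mu_i)$. The Karush-Kuhn-Tucker (KKT) conditions of (1) form the square system

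$$
\Phi(z;x)=\big(\xi_0-x,\ \phi(z_0,z_1),\dots,\phi(z_{T-1},z_T),\ \psi(z_T)\big)=0,\tag{3}
$$

in which $y_T=0$ is a dummy variable. We call the blocks of $\Phi$ *rows*, and the rows $\phi$ *links*. For variational GNEs with a shared constraint, one uses a common multiplier, and nothing below changes.

Fix an open operating region $O\subseteq\mathbb R^\nu$, possibly the whole space. An *equilibrium of horizon $T$ from $x$* is a solution of (3) with all stages in $O$. It is a GNE whenever each agent's problem is convex in its own inputs. The tail of an equilibrium is again an equilibrium.

A2. (Boundedness): There are a compact convex set $X\subset\mathbb R^n$, a compact set $Z\subset O$ and $\delta>0$ with the following properties. For every $T\ge0$ and $x\in X$, an equilibrium exists. Every such equilibrium has its stages in $Z$, and $X$ contains the closed $\delta$-ball around each of its states $\xi_\tau$, $\tau\ge1$.

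### A. Uniform stability

**Definition 1.** Let $z^*$ be an equilibrium from $x$ and let $B=\{z:\|z-z^*\|\le\delta\}$. We say that $z^*$ is *$(\kappa,\delta)$-stable* if

(i) for all $z\in B$,

$$\|z-z^*\|\le\kappa\|\Phi(z;x)\|;\tag{4}$$

(ii) for every continuous map $\Delta$ on $B$ with $\max_B\|\Delta\|<\delta/\kappa$, the equation $\Phi(z;x)=\Delta(z)$ has a solution in $B$.

A3. (Uniform stability): There are $\kappa,\delta>0$ such that every equilibrium, of every horizon and from every $x\in X$, is $(\kappa,\delta)$-stable.

**Remark 1.** Definition 1 is the stability notion of [1, Definition 3] and [19, Section 5.3], written for the KKT system in the maximum norm. Perturbed solutions need not be unique, so strong regularity is not assumed. No decay along the horizon is assumed either: (4) says only that small persistent perturbations have small effects. Nonisolated equilibria and folds are excluded.

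Definition 1 remains true when $\delta$ is reduced: extend $\Delta$ by radial retraction and apply (4). We may therefore use one $\delta\le1$ in A2 and A3, take $\kappa\ge1$, and assume that the closed $\delta$-neighborhood of $Z$ lies in $O$.

Let $D$ be a closed ball containing the $2$-neighborhood of $Z$. Choose $L\ge1$, independent of $T$, such that $f$ is $L$-Lipschitz on $D$ and $\Phi(\cdot;x)$ is $L$-Lipschitz on $D^{T+1}$ in the norm $\|\cdot\|$.

### B. Perturbed Josephy-Newton method

Let $\Phi^{\hat z}$ be obtained from $\Phi$ by replacing $f$, $\nabla_\xi\mathcal H_i$, $\Gamma$ and $\nabla\Psi_i$ with their linearizations at $\hat z$, while keeping the projection. After enlarging $L$, we have $\|\Phi^{\hat z}(z;x)-\Phi(z;x)\|\le L\|z-\hat z\|^2$ on $D^{T+1}$. Put

$$\Lambda=\kappa L,\qquad r=\frac{\delta}{6\Lambda},\qquad \varepsilon_0=\frac{\delta}{128\Lambda^3}.$$

A Josephy-Newton iteration from $\hat z$ with error $v$ returns any $z$ such that

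$$\Phi^{\hat z}(z;x)=v,\qquad \|z-\hat z\|\le r.\tag{5}$$

It requires the solution of one affine variational inequality. The first part of the next result is the standard local estimate [1], [20], with its constants made explicit. All proofs are given in the Appendix.

**Proposition 1.** *Let A1–A3 hold and let $z^*$ be an equilibrium from $x\in X$. If $\|\hat z-z^*\|\le r/2$ and $\|v\|\le r/(4\kappa)$, then (5) is solvable and every solution satisfies*

$$\|z-z^*\|\le4\Lambda\|\hat z-z^*\|^2+2\kappa\|v\|.\tag{6}$$

*Conversely, under A1 and A2, if an estimate of the form (6) holds with radii and constants independent of $T$, $x$ and $z^*$, then so does (4).*

Thus the error bound in A3 is necessary for horizon-independent ISS of the solver.

## III. Structure of the Equilibria

### A. A finite graph enumerates all equilibria

**Definition 2.** A *library* is a finite directed graph, with loops and parallel edges allowed, that has a distinguished vertex called the root. Each edge $\beta$ carries a Lipschitz law $\pi_\beta:X\to Z$ such that $\pi_\beta(x)$ has state component $x$ and $f(\pi_\beta(x))\in X$. For a path $\omega=\beta_0\cdots\beta_{T-1}$ ending at the root, the *rollout* $R_\omega(x)=(z_0,\dots,z_T)$ is given by

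$$x_0=x,\qquad z_\tau=\pi_{\beta_\tau}(x_\tau),\qquad x_{\tau+1}=f(z_\tau),$$

with $z_T=(x_T,(\nabla\Psi_i(x_T))_i,0)$.

**Theorem 1.** *Let A1–A3 hold.*

*(a) For each $T$ there are finitely many maps $b:X\to Z^{T+1}$, called branches, whose values at $x$ are distinct and are exactly the equilibria from $x$. With $\rho_0=2^{-1/\lceil2\kappa\Lambda\rceil}$, they satisfy*

$$|b(x)_\tau-b(x')_\tau|\le2\kappa\rho_0^{\tau}|x-x'|.\tag{7}$$

*(b) For every $\varepsilon\in(0,\varepsilon_0]$ there is a library with the following property. For every $T$, the paths $\omega$ of length $T$ ending at the root correspond one-to-one to the branches $b_\omega$ of horizon $T$, and*

$$\|R_\omega(x)-b_\omega(x)\|\le\varepsilon\qquad\text{for all }x\in X.\tag{8}$$

*Deleting the first edge of $\omega$ corresponds to taking the tail of $b_\omega$.*

**Remark 2.** By the Cayley-Hamilton theorem applied to the adjacency matrix, the number of equilibria satisfies a linear recurrence in $T$. By (6) and (8), one finite family of laws supplies a quadratically convergent Newton start for every equilibrium, horizon and initial state.

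### B. Periodic turnpikes

Fix a library from Theorem 1. Let $V$ be a closed path of positive length, and let $W$ be a path from its endpoint to the root. Let $b_T$ be the branch given by the last $T$ edges of $\cdots VVVW$. We call $(b_T)_{T\ge0}$ a *ray*. Rays exist, because every sufficiently long path contains a closed path.

**Theorem 2.** *Let A1–A3 hold. For every ray there are a periodic sequence $(\bar z_s)_{s\in\mathbb Z}$ with $\phi(\bar z_{s+1},\bar z_s)=0$, and constants $C<\infty$ and $\rho\in(0,1)$, such that*

$$|b_T(x)_\tau-\bar z_{T-\tau}|\le C(\rho^\tau+\rho^{T-\tau})\tag{9}$$

*for all $x\in X$ and $0\le\tau\le T$.*

If the equilibrium is unique for every horizon, then all branches lie on one ray. This gives the following statement, which does not mention the graph.

**Corollary 1.** *If A1–A3 hold and the equilibrium is unique for every $T$ and $x\in X$, then all equilibria satisfy (9) with one periodic sequence $\bar z$.*

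Note that the phase of the turnpike is set by the time to go, $T-\tau$, and is independent of the initial state.

### C. Strictly semicopositive games

We next give a sufficient condition for A2 and A3. Consider an NE problem with $O=\mathbb R^\nu$, with $\mathcal U$ compact, and with $\nabla_\xi f(\xi,a)$ of operator norm at most $\gamma<1$ for all $\xi$ and all $a\in\mathcal U$. Let $X$ be a closed ball about the origin of radius greater than $\max_{a\in\mathcal U}|f(0,a)|/(1-\gamma)$.

Eliminate the states from (1). Let $F=(\nabla_{a_i}J_i)_i$ be the pseudogradient and $H=\nabla F$ the game Hessian. The subscript $i$ now selects all inputs of agent $i$, and $\mathcal A$ denotes the set of input sequences with values in $\mathcal U$.

**Theorem 3.** *In this setting, let A1 hold. Suppose there is $\sigma>0$ such that, for every $T$, every $x\in X$, the inputs $a^*$ of every equilibrium from $x$, and every unit vector $d$ in the tangent cone of $\mathcal A$ at $a^*$,*

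$$\max_{1\le i\le N}\ \max\big\{F_i(a^*)^\top d_i,\ \ d_i^\top(H(a^*)d)_i\big\}\ge\sigma.\tag{10}$$

*Then A2 and A3 hold, and the equilibrium is unique for every $T$ and $x\in X$.*

**Remark 3.** On the tangent cone, $F_i(a^*)^\top d_i\ge0$ for all $i$, with equality for all $i$ exactly on the critical cone. By compactness, (10) holds at a given equilibrium for some $\sigma>0$ if and only if $H(a^*)$ is strictly semicopositive on the critical cone. This is the condition in [1, Theorem 3]. We add only that the margin $\sigma$ is uniform.

## IV. Application to CG-MPC

### A. Time-distributed solver with a cyclic horizon

Fix a ray. Let $p$ be the least period of its turnpike $\bar z$, and let $\bar x_s$ be the state component of $\bar z_s$. At time $t$ the solver holds a plan $z(t)$ of horizon

$$T_t=T+p-(t\bmod p).$$

The horizon is constant when $p=1$. For a plan of horizon $T\ge2p$, put $k=\lfloor T/2\rfloor$ and define the *stretch*

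$$Sz=(z_0,\dots,z_{k-1},\ z_{k-p},\dots,z_T),$$

which repeats $p$ stages in the middle. The input $u(t)$ is the first input of $z(t)$, and the plant evolves as

$$x(t+1)=f(x(t),u(t))+w(t).\tag{11}$$

The warm start $\hat z$ is the tail of $z(t)$, stretched if its horizon has dropped to $T$. The new plan $z(t+1)$ is the result of **one** iteration (5) from $\hat z$, at $x(t+1)$ and with error $v(t)$. The tracking error is $e(t)=\|z(t)-b_{T_t}(x(t))\|$.

**Theorem 4.** *Let A1–A3 hold. There are $T_0$, $C<\infty$ and $\rho\in(0,1)$ with the following property. Let $T\ge T_0$, $x(0)\in X$, $e(0)\le\varepsilon_0$, and*

$$\bar w=\sup_t|w(t)|\le\varepsilon_0,\qquad \bar v=\sup_t\|v(t)\|\le\varepsilon_0/(4\kappa).$$

*Then the scheme is well defined and $x(t)\in X$ for all $t$. For every choice of solutions in (5),*

$$e(t)\le2^{-t}e(0)+C(\bar w^2+\bar v+\rho^T),\tag{12}$$

$$|x(t)-\bar x_{T-t}|\le C\rho^t\big(|x(0)-\bar x_T|+e(0)\big)+C(\bar w+\bar v+\rho^T).\tag{13}$$

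**Remark 4.** The initial state is arbitrary in $X$, and by (8) a rollout provides an admissible $z(0)$. The library is not used afterwards, and the scheme needs to know only the period of the turnpike. The state increments need not be small, and the tracking error is of second order in the plant disturbance. Since $g_i$ is Lipschitz on $D$, any constraint violation is at most a constant times $e(t)$.

### B. Analytical studies

Each study has two agents with scalar inputs, and each agent's cost is strongly convex in its own inputs. Terminal costs and constraints are absent unless stated.

**Study 1 (uniformity is needed).** Let $G$ be a smooth function mapping a compact interval $X$ into its interior. Take

$$f=a_1,\qquad l_1=\tfrac12(a_1-G(a_2))^2,\qquad l_2=\tfrac12(a_2-\xi)^2.$$

The unique equilibrium has $a_{2,\tau}=\xi_\tau$ and $a_{1,\tau}=G(\xi_\tau)$. The KKT system can be solved by successive substitution, and its Jacobian is nonsingular. Hence A1 and A2 hold and each equilibrium is stable. Yet the exact closed loop is $x^+=G(x)$ for every $T\ge1$, and this map can be chaotic.

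**Study 2 (every period occurs, and a fixed horizon can fail).** Let $p\ge2$. Let $G:\mathbb R\to[1,p]$ be smooth, equal to $j+1$ near each integer $j$ with $1\le j<p$, and equal to $1$ near $p$. Take $\mathcal U_i=[0,p+1]$ and

$$f=a_1,\quad l_1=\tfrac12(\xi-G(a_2))^2,\quad\Psi_1=\tfrac12(\xi-1)^2,\quad l_2=\tfrac12(a_2-a_1)^2.$$

The equilibrium conditions are $a_{2,\tau}=a_{1,\tau}$, $a_{1,T-1}=1$ and $a_{1,\tau-1}=G(a_{2,\tau})$. Read backward, the inputs run through $1,\dots,p$ cyclically. At the equilibrium,

$$H=\begin{pmatrix}I&0\\-I&I\end{pmatrix},$$

so (10) holds with $\sigma=1/4$. Theorems 3 and 4 apply, and the least period is $p$.

Now use any fixed horizon with exact solutions. Both agents apply the same integer $j$ at every sample, so the state is constant from $t=1$ on and does not follow the turnpike. Agent 1 pays $\frac12(j-G(j))^2\ge\frac12$ at each of these samples, although every plan predicts zero cost after its first stage.

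**Study 3 (every graph occurs).** Take a finite rooted graph with edges $1,\dots,E$ that has paths of every length ending at the root. Let $\xi=(\xi^1,\xi^2)$, $f=(a_1,a_2)$, $X=[-2,E+2]^2$, and

$$l_1=\tfrac12(\xi^1-G(\xi^2,a_2))^2,\quad\Psi_1=\tfrac12(\xi^1-G_0(\xi^2))^2,\quad l_2=\tfrac12(a_2-a_1)^2.$$

Choose $G$ smooth and constant where both arguments are within $1/4$ of integers $(j,k)$. Its value there is $j$ if edge $k$ can follow edge $j$, and $-1$ otherwise. Similarly, within $1/4$ of $j$, let $G_0=j$ if edge $j$ ends at the root and $G_0=-1$ otherwise. Let $O$ consist of the stages whose $a_2$ is at distance less than $1/4$ from $\{0,\dots,E\}$.

The conditions $a_{2,\tau}=a_{1,\tau}=G(a_{2,\tau},a_{2,\tau+1})$ for $\tau<T-1$, and $a_{2,T-1}=a_{1,T-1}=G_0(a_{2,T-1})$, say that the inputs spell a path to the root. Near an equilibrium, $G$ and $G_0$ are constant at the stages $\tau\ge1$. Each variable is then a Lipschitz function of a bounded number of rows of $\Phi$, so $\Phi$ has a local inverse with uniform radius and Lipschitz constant. Hence A1–A3 hold.

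## V. Conclusion

For bounded equilibria over a convex set of states, horizon-uniform stability was shown to imply a finite enumeration of all equilibria and the existence of periodic turnpikes. It also makes CG-MPC practically ISS with one Newton iteration per sample, provided the horizon cycles with the period of the turnpike. Strict semicopositivity with a uniform margin is a sufficient condition for input-constrained games with contractive dynamics. The rate $\rho_0$ and the radius $\varepsilon_0$ are explicit. The period and the threshold $T_0$ come from a compactness argument and are not, and the library can be very large.

## Appendix

We repeatedly use one consequence of (4): two equilibria of the same horizon from the same $x\in X$ are either equal or more than $\delta$ apart. We call this *separation*.

### A. Proof of Proposition 1

On the ball of radius $r/2$ about $z^*$, the map $\Delta=\Phi-\Phi^{\hat z}+v$ has norm at most $Lr^2+r/(4\kappa)<r/(2\kappa)$. Definition 1(ii), with radius $r/2$, gives a solution of (5).

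For any solution put $E=\|z-z^*\|\le3r/2\le\delta$ and $\hat E=\|\hat z-z^*\|$. By (4),

$$E\le\kappa\|v\|+\Lambda(E+\hat E)^2\le\kappa\|v\|+\tfrac12E+2\Lambda\hat E^2,$$

because $2\Lambda E\le\frac12$. This is (6).

Conversely, every $z$ near $z^*$ solves (5) with $\hat z=z$ and $v=\Phi(z;x)$, and $\|v\|\le L\|z-z^*\|$ is small. Hence $\|z-z^*\|\le c\|z-z^*\|^2+c\|\Phi(z;x)\|$ for a uniform $c$. On a smaller ball the quadratic term is absorbed. ∎

### B. Proof of Theorem 1

*Step 1: Branches.* By separation and compactness, each $x$ has finitely many equilibria of horizon $T$. Let $z^*$ be one of them, and let $x'\in X$ satisfy $|x'-x|<\delta/(2\kappa)$. Definition 1 with the constant $\Delta=(x'-x,0,\dots,0)$ gives an equilibrium from $x'$ within $\kappa|x'-x|$ of $z^*$. By separation, it is the only one within $\delta/2$ of $z^*$.

Since $x$ and $x'$ can be exchanged, this matches their equilibria one-to-one. The pairs $(x,z^*)$ therefore form a finite covering space of $X$, which is trivial because $X$ is convex. Its sections are the branches. They are $\kappa$-Lipschitz locally, and hence on $X$.

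Write $\pi_b(x)=b(x)_0$ and $f_b=f\circ\pi_b$. For $T\ge1$, the tail of $b(x)$ lies on some branch of horizon $T-1$. The sets of $x$ corresponding to the different choices are closed and disjoint, and they cover the connected set $X$. So there is a single *parent* $b^-$ with

$$b(x)=\big(\pi_b(x),\ b^-(f_b(x))\big).\tag{14}$$

We call $b$ a *child* of $b^-$. The only branch of horizon $0$ is denoted by $o$.

*Step 2: Proof of (7).* Let $M=\lceil2\kappa\Lambda\rceil$, $T\ge M$ and $|x-x'|\le\delta/\kappa$. Put $x_j=x+(j/M)(x'-x)$ and form the diagonal sequence

$$z_\tau=b(x_{\min\{\tau,M\}})_\tau .$$

Then $\|z-b(x)\|\le\delta$. The only nonzero rows of $\Phi(z;x)$ are the first $M$ links, and each has norm at most $L\kappa|x-x'|/M$. By (4),

$$|b(x')_M-b(x)_M|\le\kappa\Lambda|x-x'|/M\le\tfrac12|x-x'|.$$

Subdividing segments extends this to all $x,x'\in X$. By (14) the estimate can be applied again after every $M$ stages. Together with the Lipschitz bound, it gives $|b(x)_\tau-b(x')_\tau|\le\kappa2^{-\lfloor\tau/M\rfloor}|x-x'|$, which implies (7).

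*Step 3: Close branches have matching children.* For branches of any horizons, let $\operatorname{dist}(b,c)=\max_X|\pi_b-\pi_c|$. We claim:

> If $\operatorname{dist}(b,c)\le\eta\le\delta/(2\Lambda^2)$, there is a bijection $b'\mapsto c'$ between the children of $b$ and those of $c$ such that $\operatorname{dist}(b',c')\le\Lambda\eta$.

Fix a child $b'$ of $b$ and a point $x\in X$. On the $\delta$-ball about $b'(x)$ we have $\xi_1\in X$, by A2. Replace the first link of $\Phi(\cdot;x)$ with

$$\phi\big(z_0,\ z_1+\pi_c(\xi_1)-\pi_b(\xi_1)\big).$$

This is a continuous perturbation of size at most $L\eta<\delta/\kappa$. By Definition 1, the modified system has a solution $z$ with $\|z-b'(x)\|\le\Lambda\eta$.

The tail of $z$ is an equilibrium from $\xi_1$. It lies within $\Lambda\eta+\kappa\Lambda\eta\le\delta$ of $b(\xi_1)$, so it equals $b(\xi_1)$ by separation. The modified link then reads $\phi(z_0,\pi_c(\xi_1))=0$. Thus $(z_0,c(\xi_1))$ is an equilibrium from $x$. It lies on a child $c'$ of $c$, and

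$$|\pi_{c'}(x)-\pi_{b'}(x)|\le\Lambda\eta.$$

For distinct children $c',c''$ of the same parent, separation and (14) give

$$\delta<\|c'(x)-c''(x)\|\le\Lambda|\pi_{c'}(x)-\pi_{c''}(x)|.$$

Since $2\Lambda\eta\le\delta/\Lambda$, at each $x$ exactly one child of $c$ has its first stage within $\Lambda\eta$ of $\pi_{b'}(x)$. The corresponding subsets of $X$ are closed and disjoint, so this child does not depend on $x$. Exchanging $b$ and $c$ gives the inverse map and proves the claim.

*Step 4: The library.* All the maps $\pi_b$ are $\kappa$-Lipschitz with values in $Z$. By the Arzelà-Ascoli theorem there is a finite set $Q$ of branches, containing $o$, such that each branch $b$ has a representative $[b]\in Q$ with $\operatorname{dist}(b,[b])\le\varepsilon/\Lambda$.

The vertices of the library are the elements of $Q$, and the root is $o$. For every child $\beta$ of an element of $Q$, draw an edge from $[\beta]$ to $\beta^-$ with law $\pi_\beta$.

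For a path $\omega$ ending at $o$, let $q(\omega)$ be its initial vertex. The first stage of $R_\omega(x)$ is within $\varepsilon/\Lambda$ of $\pi_{q(\omega)}(x)$. Also $\phi(\pi_\beta(x),\pi_{\beta^-}(f_\beta(x)))=0$ for every edge. Hence

$$\|\Phi(R_\omega(x);x)\|\le L\varepsilon/\Lambda=\varepsilon/\kappa.\tag{15}$$

We construct the bijection by induction on $T$, assigning $o$ to the empty path. Suppose that $b_\omega$ satisfies (8). Then $\operatorname{dist}(q(\omega),b_\omega)\le2\varepsilon\le\delta/(2\Lambda^2)$. The edges $\beta$ entering $q(\omega)$ are the children of $q(\omega)$. Step 3 matches them one-to-one with the children of $b_\omega$. Call the matched child $b_{\beta\omega}$, so that $\operatorname{dist}(\beta,b_{\beta\omega})\le2\Lambda\varepsilon$. Comparing first stages and tails gives

$$\|R_{\beta\omega}(x)-b_{\beta\omega}(x)\|\le\varepsilon+2\Lambda^2\varepsilon\le\delta.$$

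Now (4) and (15) improve this bound to $\varepsilon$. Every branch of horizon $T+1$ has exactly one parent, so the bijection extends to horizon $T+1$. ∎

### C. Proof of Theorem 2

Let $P$ be the length of $V$, and let $s_0$ be one more than the length of $W$. The index $s$ denotes time to go.

*Step 1: Removing the initial state.* For $T'\ge T$, the last $T+1$ stages of $b_{T'}(x')$ form a value of $b_T$. By (7), the sequence $b_T(x)_{T-s}$ is therefore Cauchy as $T\to\infty$. Its limit $\zeta_s$ is independent of $x$, and

$$|b_T(x)_{T-s}-\zeta_s|\le2\kappa\rho_0^{T-s}\operatorname{diam}X.\tag{16}$$

By continuity, $(\zeta_T,\dots,\zeta_0)=b_T(x_T^\circ)$, where $x_T^\circ$ is the state component of $\zeta_T$. It remains to show that $\zeta$ converges exponentially to a periodic sequence.

*Step 2: A comparison inequality.* Let $s,s'\ge s_0$ be congruent modulo $P$. The paths of $b_{s+k}$ and $b_{s'+k}$ have the same first $k+1$ edges, so their rollouts from $x$ agree at stage $k$. Using (8) and letting $k\to\infty$ gives $|\zeta_s-\zeta_{s'}|\le2\varepsilon$.

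Now consider the spliced sequence

$$z=(\zeta_{s'+k},\dots,\zeta_{s'+1},\ \zeta_s,\dots,\zeta_0)$$

with initial state $x=x^\circ_{s'+k}$. It is within $2\varepsilon$ of $b_{s+k}(x^\circ_{s+k})$, and hence within $2\varepsilon+2\kappa\varepsilon\le\delta$ of $b_{s+k}(x)$. Its only nonzero row is the link at the splice, of norm at most $L|\zeta_s-\zeta_{s'}|$. Apply (4), let $k\to\infty$, and use (16). This yields

$$|\zeta_{s+j}-\zeta_{s'+j}|\le\Lambda|\zeta_s-\zeta_{s'}|\qquad(j\ge0).$$

Put $\vartheta^k=(\zeta_{s_0+kP+j})_{j\ge0}$. Let $\mathcal K$ be the closure of $\{\vartheta^k:k\ge0\}$ in the product topology. It is compact and invariant under shifts by multiples of $P$. All $\vartheta,\vartheta'\in\mathcal K$ satisfy $\phi(\vartheta_{j+1},\vartheta_j)=0$ and

$$|\vartheta_j-\vartheta'_j|\le\Lambda|\vartheta_i-\vartheta'_i|\qquad(0\le i\le j).\tag{17}$$

*Step 3: Contraction near each point of $\mathcal K$.* Let $m=\lceil4\Lambda^3\rceil$. If $h_0=h_{2m}=0$ and $\max_j|h_j|\le\delta$, then for every $\vartheta\in\mathcal K$,

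$$\max_{0\le j\le2m}|h_j|\le\kappa\max_{0\le j<2m}|\phi(\vartheta_{j+1}+h_{j+1},\ \vartheta_j+h_j)|.\tag{18}$$

For $\vartheta=\vartheta^k$ this is (4), and it passes to limits.

Fix $\vartheta\in\mathcal K$. For $\vartheta'\in\mathcal K$ put $d=\vartheta'-\vartheta$ and $\theta=|d_0|$, so that $|d_j|\le\Lambda\theta$ by (17). The projection onto a polyhedron is piecewise affine, so $\phi$ is locally Lipschitz and directionally differentiable. Such a map has the expansion

$$\phi(\alpha+\alpha')=\phi(\alpha)+\phi'(\alpha;\alpha')+o(|\alpha'|),$$

with $\phi'(\alpha;\cdot)$ positively homogeneous [19, Section 3.1].

Take $\alpha=(\vartheta_{j+1},\vartheta_j)$ and $\alpha'=(d_{j+1},d_j)$. Since $\phi(\alpha)=\phi(\alpha+\alpha')=0$, we get $\phi'(\alpha;\alpha')=o(\theta)$. Consequently $\phi(\alpha+\chi\alpha')=o(\theta)$ for $0\le\chi\le1$, uniformly over the finitely many $j<2m$.

Apply (18) with $h_j=\chi_jd_j$ and $\chi_j=1-|j-m|/m$. Since $|\chi_{j+1}-\chi_j|=1/m$,

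$$|d_m|\le\kappa\big(L\Lambda\theta/m+o(\theta)\big)\le\theta/(4\Lambda)+o(\theta).$$

By (17), there is therefore $\theta_0>0$, depending on $\vartheta$, such that for all $\vartheta'\in\mathcal K$,

$$|\vartheta'_0-\vartheta_0|\le\theta_0\ \Longrightarrow\ |\vartheta'_j-\vartheta_j|\le\tfrac12|\vartheta'_0-\vartheta_0|\quad(j\ge m).\tag{19}$$

*Step 4: Periodicity.* Choose a convergent subsequence $\vartheta^{k_i}\to\vartheta$ with $n_i=(k_{i+1}-k_i)P\to\infty$. By (17),

$$|\vartheta_{n_i}-\vartheta_0|\le\Lambda|\vartheta_0-\vartheta_0^{k_i}|+|\vartheta_0^{k_{i+1}}-\vartheta_0|\to0.$$

Pick $p'\ge m$ among the $n_i$ with $|\vartheta_{p'}-\vartheta_0|\le\theta_0$. Applying (19) to the shift of $\vartheta$ by $p'$ gives, for large $i$,

$$|\vartheta_{p'+n_i}-\vartheta_{n_i}|\le\tfrac12|\vartheta_{p'}-\vartheta_0|.$$

By (17), the left side tends to $|\vartheta_{p'}-\vartheta_0|$. Hence $\vartheta_{p'}=\vartheta_0$, and (17) shows that $\vartheta$ has period $p'$.

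Finally, choose $k$ with $|\vartheta_0^k-\vartheta_0|\le\theta_0$. Applying (19) to the successive shifts of $\vartheta^k$ by $p'$, and then (17), gives $|\vartheta_j^k-\vartheta_j|\le\Lambda2^{-\lfloor j/p'\rfloor}\theta_0$. Let $\bar z$ be the periodic sequence with $\bar z_{s_0+kP+j}=\vartheta_j$. Then

$$|\zeta_s-\bar z_s|\le C\rho^s\qquad(s\ge0)\tag{20}$$

for some $C$ and $\rho<1$. Together with (16), this proves (9). ∎

### D. Proof of Theorem 3

All constants below are independent of $T$ and $x\in X$.

*Step 1: Uniform bounds.* For $a\in\mathcal A$, let $z(a)$ consist of these inputs, the resulting states and costates, and $y_T=0$. By the choice of $X$, the states $\xi_\tau$, $\tau\ge1$, stay a fixed distance inside $X$. The state and costate recursions are $\gamma$-contractions, so all stages of $z(a)$ lie in a fixed compact set $Z$.

The projection rows of $\Phi(z(a);x)$ form the vector

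$$\mathcal R(a)=a-\Pi_{\mathcal A}(a-F(a)),$$

and the other rows vanish. Equilibria thus correspond to zeros of $\mathcal R$.

If nonnegative sequences satisfy $\alpha_{\tau+1}\le\gamma\alpha_\tau+\alpha'_\tau$, then $|\alpha|\le(\alpha_0+|\alpha'|)/(1-\gamma)$, and likewise backward in time. Apply this first to the increments of the states and costates. Apply it again to their linearization errors, which are driven by the stagewise Taylor remainders. By A1, those remainders are bounded by a constant times the squared increments. We obtain $L_1$ such that, for $a,a'\in\mathcal A$,

$$
\begin{aligned}
|z(a')-z(a)|+|F(a')-F(a)|&\le L_1|a'-a|,\\
|F(a')-F(a)-H(a)(a'-a)|&\le L_1|a'-a|^2.
\end{aligned}\tag{21}
$$

*Step 2: Error bound and uniqueness for $\mathcal R$.* Let $\mathcal R(a^*)=0$, $a\in\mathcal A$ and $d=a-a^*\ne0$. By (10) and (21), some $i$ satisfies one of

$$F_i(a)^\top d_i\ge\sigma|d|-L_1|d|^2,\qquad F_i(a)^\top d_i\ge\sigma|d|^2-L_1|d|^3.$$

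The second case uses $F_i(a^*)^\top d_i\ge0$. So there is a uniform $\delta_1>0$ such that

$$\max_iF_i(a)^\top(a_i-a_i^*)\ge\tfrac\sigma2|a-a^*|^2\quad\text{if }a\in\mathcal A,\ |a-a^*|\le\delta_1.\tag{22}$$

Put $a^+=a-\mathcal R(a)\in\mathcal A$, so that $|a^+-a^*|\le(1+L_1)|a-a^*|$. The projection inequality for each agent gives $(F_i(a)-\mathcal R_i(a))^\top(a_i^+-a_i^*)\le0$. Hence

$$F_i(a^+)^\top(a_i^+-a_i^*)\le(1+L_1)|\mathcal R(a)|\,|a^+-a^*|\quad\text{for all }i.$$

Applying (22) at $a^+$ shows that $|a-a^*|\le C|\mathcal R(a)|$ whenever $a\in\mathcal A$ and $|a-a^*|\le\delta_1/(1+L_1)$.

Next replace $F$ in $\mathcal R$ with $(1-s)F+s(a-a^*)$, $0\le s\le1$. Zeros of the resulting map lie in $\mathcal A$, and by (22) none of them other than $a^*$ is within $\delta_1$ of $a^*$. At $s=1$ the map is $a-a^*$. So every zero of $\mathcal R$ is isolated and has Brouwer index $1$. Since $\mathcal R(a)-a$ is bounded, the total degree is $1$. There is therefore exactly one zero, and A2 holds.

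*Step 3: Euclidean error bound for $\Phi$.* Let $|z-z^*|\le\delta_2:=\min\{1,\delta_1/(1+L_1)\}$. Let $\tilde a$ be the projection onto $\mathcal A$ of the inputs $a$ of $z$. The projection rows give $|a-\tilde a|\le|\Phi(z;x)|$. The two contractive recursions then give $|z-z(\tilde a)|\le C|\Phi(z;x)|$.

Each stage enters only two rows, so $\Phi$ is uniformly Lipschitz in the Euclidean norm. Hence $|\mathcal R(\tilde a)|\le C|\Phi(z;x)|$. By Step 2 and (21), there is $\kappa_2$ with

$$|z-z^*|\le\kappa_2|\Phi(z;x)|\quad\text{if }|z-z^*|\le\delta_2.\tag{23}$$

*Step 4: Passing to the maximum norm.* Choose an integer $M\ge1$ with $(1+(2\kappa_2L)^{-2})^M>2M+1$, and take $\delta\le\delta_2/\sqrt{2M+1}$. Let $\theta=\|z-z^*\|\le\delta$ be attained at stage $\tau$. Put

$$E_j=\sum_{|s-\tau|\le j}|z_s-z_s^*|^2,\qquad\text{so that}\quad\theta^2\le E_j\le(2j+1)\theta^2.$$

For $j<M$, apply (23) to the sequence equal to $z$ for $|s-\tau|\le j$ and to $z^*$ elsewhere. It has at most $2j+2$ nonzero rows. They equal the rows of $\Phi(z;x)$, except at the two cuts, where the change is at most $L|z_s-z_s^*|$ with $|s-\tau|=j+1$. Thus

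$$E_j\le4\kappa_2^2M\|\Phi(z;x)\|^2+2\kappa_2^2L^2(E_{j+1}-E_j).$$

If $\theta^2>8\kappa_2^2M\|\Phi(z;x)\|^2$, this forces $E_{j+1}\ge(1+(2\kappa_2L)^{-2})E_j$ for all $j<M$. That contradicts $E_M\le(2M+1)\theta^2$. So (4) holds with $\kappa=\kappa_2\sqrt{8M}$.

*Step 5: Solvability.* Let $\varrho$ collect all components of $\Phi$ other than the projection rows. The map $z\mapsto(\varrho,a)$ is a homeomorphism, since one can solve for the states forward and the costates backward. In these coordinates $\Phi=(\varrho,\tilde{\mathcal R}(\varrho,a))$ with $\tilde{\mathcal R}(0,\cdot)=\mathcal R$. The homotopy $(\varrho,\tilde{\mathcal R}(s\varrho,a))$ does not change the zeros, so $\Phi$ has index $\pm1$ at $z^*$.

By (4), $z^*$ is the only zero in $B$, and $\|\Phi\|\ge\delta/\kappa$ on the boundary of $B$. Therefore $\Phi-\Delta$ has degree $\pm1$ on $B$ whenever $\max_B\|\Delta\|<\delta/\kappa$. This proves Definition 1(ii). ∎

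### E. Proof of Theorem 4

The constants $C$ and $\rho<1$ may increase from line to line. They do not depend on $T$ or $t$.

*Step 1: Stretching is accurate.* We show that for all large $T$,

$$\|Sb_T(x)-b_{T+p}(x)\|\le C\rho^T\qquad\text{for all }x\in X.\tag{24}$$

Call the left side $\theta(x)$. The only nonzero row of $\Phi(Sb_T(x);x)$ is the link at the repetition. Its norm is at most $L|b_T(x)_k-b_T(x)_{k-p}|\le C\rho^T$, by (9). So by (4), $\theta(x)\le\delta$ implies $\theta(x)\le C\rho^T<\delta$.

At $x=x_T^\circ$, (20) shows that both $Sb_T(x)$ and $b_{T+p}(x)$ are within $C\rho^T$ of $(\zeta_{T+p},\dots,\zeta_0)$. Hence $\theta(x_T^\circ)\le\delta$ for large $T$. Since $\theta$ is continuous and $X$ is connected, (24) follows.

*Step 2: Tracking.* Suppose that $x(t)\in X$ and $e(t)\le\varepsilon_0$. By (11),

$$|x(t+1)-f_{b_{T_t}}(x(t))|\le Le(t)+|w(t)|\le\delta,\tag{25}$$

so $x(t+1)\in X$ by A2. The stretch preserves $\|\cdot\|$. Using (14), the Lipschitz bound on branches, and (24), the warm start satisfies

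$$\|\hat z-b_{T_{t+1}}(x(t+1))\|\le2\Lambda e(t)+\kappa|w(t)|+C\rho^T.$$

For $T\ge T_0$ this is at most $4\Lambda\varepsilon_0\le r/2$. Proposition 1 applies and gives $e(t+1)\le64\Lambda^3\varepsilon_0^2+\varepsilon_0/2\le\varepsilon_0$. By induction, the scheme is well defined for all $t$. Proposition 1 also gives

$$e(t+1)\le48\Lambda^3e(t)^2+C(\bar w^2+\bar v+\rho^T)\le\tfrac12e(t)+C(\bar w^2+\bar v+\rho^T),$$

which proves (12).

*Step 3: The plant.* The first stage of (24) gives $\operatorname{dist}(b_s,b_{s+p})\le C\rho^s$. Hence, as $j\to\infty$, the maps $f_{b_{s+jp}}$ converge uniformly to maps $\bar f_s:X\to X$. These are $p$-periodic in $s$, and $\max_X|f_{b_s}-\bar f_s|\le C\rho^s$.

Passing to the limit in (7) shows that $\bar f_{s-\tau+1}\circ\cdots\circ\bar f_s$ has Lipschitz constant at most $2\kappa\rho_0^\tau$. Passing to the limit in $f_{b_s}(x_s^\circ)=x_{s-1}^\circ$ gives $\bar f_s(\bar x_s)=\bar x_{s-1}$.

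Since $T_t\equiv T-t\pmod p$, (25) yields

$$x(t+1)=\bar f_{T-t}(x(t))+\tilde w(t),\qquad|\tilde w(t)|\le Le(t)+\bar w+C\rho^T.$$

All the states lie in $X$. Telescoping over the times at which the terms $\tilde w$ enter gives

$$|x(t)-\bar x_{T-t}|\le2\kappa\rho_0^t|x(0)-\bar x_T|+2\kappa\sum_{j=0}^{t-1}\rho_0^{t-1-j}|\tilde w(j)|.$$

Substituting (12) proves (13). ∎

## References

[1] M. Liu and I. Kolmanovsky, "Newton methods in generalized Nash equilibrium problems with applications to game-theoretic model predictive control," arXiv:2412.06186.

[2] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 108973, 2020.

[3] S. Hall, G. Belgioioso, D. Liao-McPherson, and F. Dörfler, "Receding horizon games with coupling constraints for demand-side management," in *Proc. IEEE Conf. Decision and Control*, 2022.

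[4] D. Patra, T. Jain, and A. R. Hota, "Robust receding horizon games with additive uncertainty," arXiv:2607.04213.

[5] S. Hall, G. Belgioioso, F. Dörfler, and D. Liao-McPherson, "Stability certificates for receding horizon games," preprint, 2024.

[6] T. Tatarenko and A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953.

[7] E. Benenati and S. Grammatico, "Linear-quadratic dynamic games as receding-horizon variational inequalities," preprint, 2024.

[8] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437.

[9] S. Hall, F. Dörfler, and T. Faulwasser, "System-theoretic analysis of dynamic generalized Nash equilibria: Turnpikes and dissipativity," preprint, 2025.

[10] S. Hall, F. Dörfler, and T. Faulwasser, "Towards closed-loop stability of nonlinear receding horizon games," preprint, 2026.

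[11] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[12] S. Na and M. Anitescu, "Superconvergence of online optimization for model predictive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[13] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.

[14] S. Aubry, R. S. MacKay, and C. Baesens, "Equivalence of uniform hyperbolicity for symplectic twist maps and phonon gap for Frenkel-Kontorova models," *Physica D*, vol. 56, 1992.

[15] S. Yu. Pilyugin and S. Tikhomirov, "Lipschitz shadowing implies structural stability," *Nonlinearity*, vol. 23, 2010.

[16] E. Akin, "On chain continuity," *Discrete Contin. Dyn. Syst.*, vol. 2, 1996.

[17] L. Grüne, "Economic receding horizon control without terminal constraints," *Automatica*, vol. 49, 2013.

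[18] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[19] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[20] J. F. Bonnans, "Local analysis of Newton-type methods for variational inequalities and nonlinear programming," *Appl. Math. Optim.*, vol. 29, 1994.
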